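# EXACT OFF-POLICY CORRECTION CAN LOOSEN THE MONOTONIC BOUND: SHARP LIMITS FOR SEQUENTIAL POLICY OPTIMIZATION UNDER JOINT TRUST REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent sequential trust region methods evaluate each agent under the state distribution left by the agents updated before it. This off-policy correction is meant to bring the joint monotonic improvement bound down to the single-agent bound. We determine how far it can do so, in finite cooperative games with exact corrections and a trust region that limits the whole team's policy change at each state. In this setting the uncorrected surrogate meets the single-agent bound for any number of agents $n$, but the corrected surrogate need not. If the agents' total variation distances sum to at most $\alpha$ at each state and the update order is fixed, its worst-case error is $\Theta(n^\theta)$ times the single-agent bound, where $\theta=\max\{0,\log_2\frac{2\gamma\alpha}{1-\gamma+\gamma\alpha}\}$ and $\gamma$ is the discount factor. For a joint KL radius $(1-\gamma)\kappa$, bounded rewards and full-support policies, the worst normalized error over all games and discount factors is $n^{\vartheta(\kappa)+o(1)}$. We identify this exponent, which is positive for every $\kappa>0$. Finally, a uniformly random order makes both bounds independent of $n$ in expectation, provided that each agent's share of the trust region is fixed in advance and no update sees the rest of the order.

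## 1 INTRODUCTION

Trust region methods replace the return by a surrogate and control the difference through a monotonic improvement bound (Kakade & Langford, 2002; Schulman et al., 2015; 2017). In cooperative multi-agent reinforcement learning (MARL), they are often applied to one agent at a time (Kuba et al., 2021; Wang et al., 2023). Each agent then faces a team that differs from the one that collected the data.

Off-Policyness-aware Sequential Policy Optimization (OPSPO) (Anonymous, n.d.) responds by correcting both the advantage and the state distribution. Its aim is to narrow the gap to single-agent methods, and its joint bound is presented as the tightest in trust region MARL once the estimation errors vanish. The same corrected surrogate underlies recent methods for teams of language models (Xie et al., 2026a;b).

These analyses add up one penalty per agent. A single agent controlling the whole team would pay only one penalty, determined by the change of the joint policy at each state. In a game where agents take turns, the two accounts can differ by a factor of $n$. We ask how much of this factor can be removed.

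In general a power of $n$ remains, and the state distribution correction itself causes it. During a sweep, the updated agents form a prefix of the order. The environment can locate the end of this prefix by binary search and steer toward the states where the next agent acts. Each agent then finds its own states unusually likely, and the surrogate counts the same probability mass many times.

We make three contributions, all for finite games with exact corrections:

- **(i)** For a fixed order and a joint total variation (TV) trust region of radius $\alpha$, we determine the worst-case error within a factor of 8. The single-agent bound holds for all $n$ if and only if $\gamma(1+\alpha)\le1$ (Theorems 1 and 2).
- **(ii)** For a fixed order and a joint KL radius $(1-\gamma)\kappa$, with bounded rewards and full-support policies, we find the exact exponent of $n$ in the worst case over $\gamma$. It equals $\kappa/4+O(\kappa^2)$ for small $\kappa$ (Theorem 3).
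- **(iii)** For a uniformly random order and prescribed shares of the trust region, we bound the expected error independently of $n$. The updates may depend arbitrarily on the past (Theorem 4).

Sec. 2 fixes notation and Sec. 3 states the theorems. Sec. 4 examines clipping and isolates the responsible correction. Sec. 5 discusses earlier work and Sec. 6 concludes. Proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 PROBLEM FORMULATION AND NOTATIONS

A game has $n$ agents, finite state and action spaces, an initial state distribution, a common reward in $[0,1]$, and a discount factor $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$. For a stationary product policy $\boldsymbol\pi=\pi^1\times\dots\times\pi^n$, we write $\mathcal J(\boldsymbol\pi)\in[0,H]$ for the return, $A^{\boldsymbol\pi}$ for the advantage, and $d^{\boldsymbol\pi}$ for the normalized discounted state distribution.

A *sweep* changes $\boldsymbol\pi$ into $\bar{\boldsymbol\pi}$ through the *hybrids*
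$$\hat{\boldsymbol\pi}^i=\bar\pi^1\times\dots\times\bar\pi^i\times\pi^{i+1}\times\dots\times\pi^n,\qquad i=0,\dots,n.$$
Any other fixed order reduces to this one by relabeling. We abbreviate
$$d^i=d^{\hat{\boldsymbol\pi}^i},\qquad g^i(s)=\mathbb E_{\boldsymbol a\sim\hat{\boldsymbol\pi}^i(\cdot|s)}\big[A^{\hat{\boldsymbol\pi}^{i-1}}(s,\boldsymbol a)\big],\qquad \epsilon=\max_{i,s,\boldsymbol a}\big|A^{\hat{\boldsymbol\pi}^{i-1}}(s,\boldsymbol a)\big|,$$
and $\langle d,g\rangle=\sum_s d(s)g(s)$. The size of agent $i$'s update at state $s$ is measured by
$$\alpha^i(s)=D_{\rm TV}\big(\pi^i(\cdot|s),\bar\pi^i(\cdot|s)\big),\qquad D^i(s)=D_{\rm KL}\big(\pi^i(\cdot|s)\,\|\,\bar\pi^i(\cdot|s)\big).$$

We consider two joint trust regions, with $\alpha\in(0,1]$ and $\kappa>0$:

- **TV($\alpha$):** $\sum_i\alpha^i(s)\le\alpha$ for every $s$.
- **KL($\kappa$):** all policies have full support, and $\sum_iD^i(s)\le(1-\gamma)\kappa$ for every $s$.

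The first sum bounds the TV distance between the joint policies at $s$. The second equals their KL divergence. The factor $1-\gamma$ makes $\kappa$ the KL budget over one effective horizon.

### 2.2 TRUST REGION SURROGATES

**The uncorrected surrogate.** Treating the team as one agent gives the TRPO surrogate
$$\mathcal G^{\rm unc}=\mathcal J(\boldsymbol\pi)+H\,\mathbb E_{s\sim d^0,\,\boldsymbol a\sim\bar{\boldsymbol\pi}}\big[A^{\boldsymbol\pi}(s,\boldsymbol a)\big].$$
This is also the joint surrogate behind HAPPO (Kuba et al., 2021). Under TV($\alpha$), its error $\mathcal E^{\rm unc}=\mathcal G^{\rm unc}-\mathcal J(\bar{\boldsymbol\pi})$ obeys the single-agent bound of Schulman et al. (2015):
$$|\mathcal E^{\rm unc}|\le B(\alpha):=4\epsilon\alpha\Big(\frac1{1-\gamma}-\frac1{1-\gamma(1-\alpha)}\Big)\le4\gamma\epsilon\alpha^2H^2.\tag{1}$$
Under KL($\kappa$), we have $(1-\gamma)|\mathcal E^{\rm unc}|\le\kappa$ by Lemma 2. Neither bound involves $n$.

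**The corrected surrogate.** With exact corrections, the joint surrogate of OPSPO is
$$\mathcal G=\mathcal J(\boldsymbol\pi)+H\sum_{i=1}^n\langle d^{i-1},g^i\rangle.\tag{2}$$
The performance difference lemma (Kakade & Langford, 2002) gives $\mathcal J(\hat{\boldsymbol\pi}^i)-\mathcal J(\hat{\boldsymbol\pi}^{i-1})=H\langle d^i,g^i\rangle$. The error of Eq. 2 is therefore
$$\mathcal E:=\mathcal G-\mathcal J(\bar{\boldsymbol\pi})=H\sum_{i=1}^n\langle d^{i-1}-d^i,g^i\rangle.\tag{3}$$
Theorem 2 of the OPSPO paper, with both estimation errors set to zero, reads $|\mathcal E|\le\sum_iB(\max_s\alpha^i(s))$. Under TV($\alpha$), the right side can equal $nB(\alpha)$.

Table 1: Worst-case surrogate errors under joint trust regions. The last row holds in expectation, under the assumptions of Theorem 4.

| Surrogate | Order | Error under TV($\alpha$) | $(1-\gamma)\times$ error under KL($\kappa$) |
|---|---|---|---|
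| Uncorrected | any | $\le B(\alpha)$ | $\le\kappa$ |
| Corrected, adding per-agent bounds | any | $\le nB(\alpha)$ | $\le n\kappa$ |
| Corrected (Theorems 1–3) | fixed | $\Theta\big(n^{\theta}B(\alpha)\big)$ | $n^{\vartheta(\kappa)+o(1)}$ |
| Corrected (Theorem 4) | random | $\le14\gamma\epsilon\alpha^2H^2$ | $\le7\kappa+134\kappa^2$ |

## 3 THE LIMITS OF OFF-POLICY CORRECTION

Secs. 3.1 and 3.2 treat a fixed order under the two trust regions. Sec. 3.3 treats a random order.

### 3.1 A PHASE TRANSITION IN TOTAL VARIATION

Define
$$\beta=\frac{\gamma\alpha}{1-\gamma+\gamma\alpha},\qquad\theta=\max\{0,\log_2(2\beta)\}\in[0,1).\tag{4}$$
Then $B(\alpha)=4\epsilon\alpha\beta H$, and $\theta=0$ exactly when $\gamma(1+\alpha)\le1$.

**Theorem 1 (Joint Bound in Total Variation).** *Every sweep satisfying TV($\alpha$) has*
$$|\mathcal E|\le B(\alpha)\Big(\frac{n+1}2\Big)^{\theta}.\tag{5}$$

Appendix A.2 contains the proof. For $n=1$ this is the bound in Eq. 1. For $\gamma(1+\alpha)\le1$ it is that same bound for every $n$, including the constant. For larger steps, the exponent cannot be lowered.

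**Theorem 2 (Matching Example).** *For all $n$, $\alpha$ and $\gamma$, there are a turn-based game with $O(n)$ states and three actions per agent, and a sweep satisfying TV($\alpha$), such that:*

1. *$\epsilon=1$ and $\mathcal E\ge\frac18B(\alpha)\big(\frac{n+1}2\big)^\theta$;*
2. *every hybrid has return $0$;*
3. *each $\bar\pi^i$ maximizes $g^i(s)$ at every state, possibly with ties, among policies within TV distance $\alpha$ of $\pi^i$;*
4. *if $\theta>0$, then $0\le\mathcal E^{\rm unc}\le4\mathcal E/(n+1)$.*

Appendix A.3 contains the proof. The exponent has a simple meaning. Discovering whether one agent has been updated takes a geometric time, whose expected discount is $\beta$. Each discovery halves the set of candidates for the next agent. Thus each of about $\log_2n$ levels multiplies the counted mass by $2\beta$.

Above the threshold, the example reverses the ranking suggested by the per-agent bounds. As $n\to\infty$, the corrected surrogate predicts an unbounded improvement, the true improvement is zero, and the uncorrected error tends to zero.

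### 3.2 THE EXACT EXPONENT FOR KL TRUST REGIONS

When $\theta>0$, Eq. 1 is of the same order as the crude bound $4\epsilon\alpha H$. One might therefore suspect that the growth requires steps too large for any surrogate to be accurate. KL trust regions show otherwise. For small $\kappa$, the uncorrected surrogate is accurate to a $\kappa$ fraction of the range of returns, yet the corrected error is still unbounded.

Let $\phi(x)=x-1-\ln x\ge0$. For $\vartheta\in(0,1]$, define
$$c(\vartheta)=\sup_{u\in[0,1],\ x>0,\ x\ne1}\frac{\big(1-u+ux^{1/\vartheta}\big)^{\vartheta}-(1-u+ux)}{\phi(x)}.\tag{6}$$
By Lemma 3, the equation $\kappa\,c(\vartheta)=1$ has a unique root $\vartheta(\kappa)\in(0,1)$. It satisfies
$$\frac{\kappa}{4+\kappa}\le\vartheta(\kappa)\le\frac{\kappa}{4(1-\kappa)},\tag{7}$$
where the upper estimate assumes $\kappa<1$.

**Theorem 3 (Exact KL Exponent).** *Let $W_n(\kappa)$ be the supremum of $(1-\gamma)|\mathcal E|$ over all $n$-agent games, all discount factors, and all sweeps satisfying KL($\kappa$). Then*
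$$W_n(\kappa)\le e\kappa\,n^{\vartheta(\kappa)}\ln n\quad(n\ge3),\qquad\lim_{n\to\infty}\frac{\ln W_n(\kappa)}{\ln n}=\vartheta(\kappa).\tag{8}$$
*More precisely, for every $\vartheta\in(0,\vartheta(\kappa))$ and every fixed $\gamma$ sufficiently close to $1$, there are turn-based games with two actions per agent, and sweeps satisfying KL($\kappa$), with $\mathcal E=\Omega(n^\vartheta)$. The implied constant depends only on $\vartheta$, $\kappa$ and $\gamma$.*

Appendix A.4 contains the proof. With full support, no action reveals with certainty whether its agent has been updated. The example therefore performs a noisy binary search. A single $\ell_p$ potential both guides this search and shows that no game does better.

### 3.3 REMOVING THE DEPENDENCE ON TEAM SIZE

Fix *shares* $w^j(s)\ge0$ with $\sum_jw^j(s)\le1$ at every state. In a turn-based game, one can give the whole share to the active agent.

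In a *random sweep*, the next agent is drawn uniformly from those not yet updated. Its new policy may be any function of the agents drawn so far, itself included, and of a random seed independent of the order. The seed accounts for sampled data. Eqs. 2 and 3 are evaluated along the realized order.

**Theorem 4 (Random Order).** *Consider a random sweep with fixed shares.*

*(a) Suppose that, almost surely, $\alpha^j(s)\le\alpha w^j(s)$ for all $j,s$, and all intermediate advantages are bounded in absolute value by a constant $\epsilon$. Then*
$$\mathbb E|\mathcal E|\le14\gamma\epsilon\alpha^2H^2.$$

*(b) Suppose that, almost surely, all policies have full support and $D^j(s)\le(1-\gamma)\kappa w^j(s)$ for all $j,s$. Then*
$$(1-\gamma)\,\mathbb E|\mathcal E|\le7\kappa+134\kappa^2.$$

Appendix A.5 contains the proof. Part (a) recovers the quadratic form of Eq. 1, with 14 in place of 4. Part (b) recovers the single-agent KL bound up to a constant when $\kappa\le1$.

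The difficulty is that updated agents know who remains and can steer trajectories toward those agents. The proof shows that such steering takes time. At any fixed time step, the expected share held by the remaining agents must decay as the sweep proceeds.

## 4 EXAMPLES

### 4.1 GROWTH INSIDE THE CLIP RANGE

For $\alpha=0.1$, Eq. 4 gives $\theta\approx0.39$ at $\gamma=0.95$ and $\theta\approx0.86$ at $\gamma=0.99$. The example attaining these exponents uses unbounded policy ratios. Polynomial growth also occurs when every ratio stays in the PPO clip range.

**Proposition 1.** *Let $\tau\in(0,1)$ and $n=2^{L+1}-1$. There are a turn-based game and a sweep whose individual and joint policy ratios all lie in $[1-\tau,1+\tau]$, with*
$$\mathcal E^{\rm unc}=\tfrac14\tau^2\gamma^{L+1},\qquad\mathcal E=(1+\tau/2)^L\,\mathcal E^{\rm unc}.$$

Hence $\mathcal E$ diverges whenever $\gamma(1+\tau/2)>1$. This includes $\gamma=0.95$ and $\tau=0.2$, which the OPSPO paper lists for most of its StarCraft maps. The exponent there is only $\log_21.045\approx0.06$, so this example does not predict a large effect at those team sizes.

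### 4.2 ABLATING THE STATE DISTRIBUTION CORRECTION

**Proposition 2.** *In Eq. 2, replace each $d^{i-1}$ by a function $\mu^i$ with $0\le\mu^i\le d^0$. Under TV($\alpha$), the resulting surrogate has error at most $4\epsilon\alpha H$. When $\theta>0$, this is at most $2B(\alpha)$.*

Appendix A.6 proves both propositions. The choice $\mu^i=d^0$ corrects only the advantage, as in A2PO (Wang et al., 2023). The choice $\mu^i=\min(d^{i-1},d^0)$ clips the density ratio at one, which the practical version of OPSPO does for stability. Above the threshold, this clipped ratio has an unboundedly better worst case than the exact ratio that it approximates.

## 5 RELATED WORK

The coupling proof of Eq. 1 is due to Schulman et al. (2015), and Theorem 1 extends it from two policies to all hybrids at once. Li et al. (2022) bound the surrogate error linearly in an average KL divergence. Lemma 2 is a bound of that type, and we claim no novelty for it.

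Kuba et al. (2021) introduce HAPPO and use random orders to obtain convergence to Nash equilibria. Wang et al. (2023) correct the advantage for preceding agents, and also record the sum of single-agent bounds for a method that resamples after each update. Le & Ta (2026) show that importance-weighted advantages can have variance exponential in $n$. That effect is statistical, whereas ours persists with unlimited data. SAT and TeamTR (Xie et al., 2026a;b) bound the error of Eq. 2 by a sum of per-agent KL penalties. TeamTR works with turn-taking teams, as our examples do, and compares an $O(n)$ penalty for corrected state distributions with an $O(n^2)$ penalty for stale ones.

The proof of Theorem 3 borrows from information theory. Its potential is the Rényi quantity in Arimoto's strong converse (Arimoto, 1973; Polyanskiy & Verdú, 2010), and its search is a tilted version of the bisection scheme of Horstein (1963). The sum $\sum_s\max_id^i(s)$ in that proof is the coverability coefficient (Xie et al., 2023) of the hybrids, taken over states.

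Our direct point of comparison is OPSPO (Anonymous, n.d.). Our examples do not contradict its bound for exact corrections, which is smaller than Eq. 5 when many agents move equally at every state. We determine what that bound can become under a joint trust region. We know of no earlier lower bound, or bound independent of $n$, for the corrected surrogate in this setting.

## 6 CONCLUSION

Under a joint trust region and a fixed order, exact state distribution correction can make the joint surrogate polynomially less accurate than no correction. We found the exact exponent for both TV and KL constraints. With prescribed shares, a random order removes the dependence on team size in expectation. These are worst-case results about surrogate accuracy, and they do not compare learning speeds. The updates in our KL example are feasible but do not maximize the surrogate. The exponent for KL-constrained maximizers remains open.

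## REFERENCES

Anonymous. Efficient sequential policy optimization via off-policy correction in multi-agent reinforcement learning. Manuscript under double-blind review, n.d.

Suguru Arimoto. On the converse to the coding theorem for discrete memoryless channels. *IEEE Transactions on Information Theory*, 19(3), 1973.

Michael Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3), 1963.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Jakub Grudzien Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. arXiv:2109.11251, 2021.

Bang Giang Le and Viet Cuong Ta. Low variance trust region optimization with independent actors and sequential updates in cooperative multi-agent reinforcement learning. arXiv:2606.25526, 2026.

Hepeng Li, Nicholas Clavette, and Haibo He. An analytical update rule for general policy optimization. In *ICML*, 2022.

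Yury Polyanskiy and Sergio Verdú. Arimoto channel coding converse and Rényi divergence. In *Allerton Conference*, 2010.

John Schulman et al. Trust region policy optimization. In *ICML*, 2015.

John Schulman et al. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.

Xihuai Wang et al. Order matters: Agent-by-agent policy optimization. arXiv:2302.06205, 2023.

Tengyang Xie, Dylan Foster, Yu Bai, Nan Jiang, and Sham Kakade. The role of coverage in online reinforcement learning. In *ICLR*, 2023.

Yi Xie, Yangyang Xu, Yi Fan, and Bo Liu. SAT: Sequential agent tuning for coordinator-free plug-and-play multi-LLM training with monotonic improvement guarantees. arXiv:2605.05216, 2026a.

Yi Xie et al. TeamTR: Trust-region fine-tuning for multi-agent LLM coordination. arXiv:2605.15207, 2026b.

## A PROOFS

In all our examples, at most one agent is *active* at each state. The other agents' actions are ignored there, and their policies there are uniform before and after the sweep.

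### A.1 USEFUL LEMMAS

**Lemma 1.** *We have $|g^i(s)|\le2\epsilon\alpha^i(s)$. Under TV($\alpha$), also $|\mathcal J(\bar{\boldsymbol\pi})-\mathcal J(\boldsymbol\pi)|\le2\epsilon\alpha H$.*

*Proof.* An advantage has mean zero under its own policy. Changing the action distribution by TV distance $z$ changes this mean by at most $2\epsilon z$. This proves the first claim. For the second, apply the same fact to $\boldsymbol\pi$ and $\bar{\boldsymbol\pi}$ in the performance difference lemma. □

**Lemma 2.** *For full-support policies $\boldsymbol\pi,\boldsymbol\pi'$, let $\mathcal L=\mathcal J(\boldsymbol\pi)+H\,\mathbb E_{d^{\boldsymbol\pi},\boldsymbol\pi'}[A^{\boldsymbol\pi}]$. Then*
$$(1-\gamma)\,|\mathcal J(\boldsymbol\pi')-\mathcal L|\le K:=H\,\mathbb E_{s\sim d^{\boldsymbol\pi}}D_{\rm KL}\big(\boldsymbol\pi(\cdot|s)\,\|\,\boldsymbol\pi'(\cdot|s)\big).$$

*Proof.* Run $\boldsymbol\pi$ and draw an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$. Let $\rho_t=\boldsymbol\pi'(\boldsymbol a_t|s_t)/\boldsymbol\pi(\boldsymbol a_t|s_t)$ and $Z=\prod_{t\le T}\rho_t$. Then $(1-\gamma)\mathcal J(\boldsymbol\pi')=\mathbb E[r_TZ]$.

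Since $\mathbb E[r_T\mathbf 1_{T\ge t}\mid s_t,\boldsymbol a_t]=(1-\gamma)\gamma^tQ^{\boldsymbol\pi}(s_t,\boldsymbol a_t)$, we also have $(1-\gamma)\mathcal L=\mathbb E\big[r_T\big(1+\sum_{t\le T}(\rho_t-1)\big)\big]$. Subtracting gives
$$(1-\gamma)\big(\mathcal J(\boldsymbol\pi')-\mathcal L\big)=\mathbb E\big[r_T\,\phi(Z)\big]-\mathbb E\Big[r_T\sum_{t\le T}\phi(\rho_t)\Big].$$
Both $\phi(Z)$ and $\sum_{t\le T}\phi(\rho_t)$ are nonnegative with mean $-\mathbb E\ln Z=K$. As $r_T\in[0,1]$, both expectations lie in $[0,K]$. □

For $p=1/\vartheta$, write $M(u,x)=(1-u+ux^p)^{1/p}$. Let $f(u,x)=M(u,x)-(1-u+ux)\ge0$ be the numerator in Eq. 6.

**Lemma 3.** *The function $c$ is convex, $c(1)=0$, and $\frac{p-1}4\le c(\vartheta)\le\frac p4+1$. Consequently, $\kappa c(\vartheta)=1$ has a unique root in $(0,1)$, and Eq. 7 holds.*

*Proof.* By Hölder's inequality, $\ln M$ is convex in $\vartheta$. Hence $f$ and $c$ are convex in $\vartheta$. Clearly $c(1)=0$.

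Let $v=ux^p/M^p\in[0,1]$. Differentiating in $x$ gives
$$f'=\frac{vM}x-u,\qquad v'=\frac{pv(1-v)}x,\qquad f''=\frac{(p-1)v(1-v)M}{x^2}.$$
Both $f$ and $\phi$ vanish together with their first derivatives at $x=1$, and $\phi''=1/x^2$. Taking $u=1/2$ and $x\to1$ gives $c\ge(p-1)/4$.

For $x<1$ we have $M\le1$, so $f''\le\frac{p-1}4\phi''$ and $f\le\frac{p-1}4\phi$. For $x>1$ we have $M\le x$, so
$$f'\le v-u\le\min\Big\{1,\frac p4\ln x\Big\},\qquad\phi'=1-\frac1x\ge\frac{\ln x}{1+\ln x}.$$
Thus $f'\le(1+p/4)\phi'$, and integration gives the upper bound.

A finite convex function that is positive on $(0,1)$ and zero at $1$ is continuous and strictly decreasing on $(0,1]$. Also $c(\vartheta)\to\infty$ as $\vartheta\to0$. The root therefore exists and is unique. Substituting $c=1/\kappa$ into the two bounds gives Eq. 7. □

**Definition 1 (Probed tree).** Take a finite binary tree whose nodes are states, and start at its root. At each internal node, the active agent chooses a child. Some leaves $h$ are *probed* by an agent $j(h)$, and the other leaves are absorbing.

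At a probed leaf, agent $j(h)$ chooses $b_1\in\{\pm1\}$ and the state becomes $(h,b_1)$. The same agent then chooses $b_2\in\{\pm1\}$. The reward is $\frac12+\frac14b_2(\tau-b_1)$, and the game enters an absorbing state. Each sign has conditional mean $0$ under the old policy and $\tau\in(0,1)$ under the new one. All other rewards equal $\frac12$.

**Lemma 4.** *In a probed tree, let $P_i(h)$ be the probability that hybrid $i$ visits $h$, and let $|h|$ be the depth of $h$. Summing over probed leaves,*
$$\mathcal E=\frac{\gamma\tau^2}4\sum_h\gamma^{|h|}P_{j(h)-1}(h),\qquad\mathcal E^{\rm unc}=\frac{\gamma\tau^2}4\sum_h\gamma^{|h|}P_0(h).$$

*Proof.* The product $b_2(\tau-b_1)$ has mean zero under both the old and the new policy. So every tree node has value $H/2$ under every hybrid. In particular, $\mathcal J(\bar{\boldsymbol\pi})=\mathcal J(\boldsymbol\pi)$, and all advantages at internal nodes vanish.

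Before $j=j(h)$ is updated, both states $(h,\pm1)$ also have value $H/2$, so $g^j(h)=0$. The only nonzero terms in the sum in Eq. 2 therefore come from
$$g^j(h,b_1)=\tfrac14\tau(\tau-b_1),\qquad H\,d^{j-1}(h,b_1)=\tfrac12\gamma^{|h|+1}P_{j-1}(h).$$
Summing over $b_1$ and $h$ gives the first formula. The second follows in the same way, with hybrid $0$ in place of hybrid $j-1$. □

### A.2 PROOF OF THEOREM 1

**Coupling the hybrids.** For each time $t$, state $s$ and agent $j$, draw an old action from $\pi^j(\cdot|s)$ and a new action from $\bar\pi^j(\cdot|s)$, coupled to differ with probability $\alpha^j(s)$. For each $(t,s,\boldsymbol a)$, draw a next state. These draws are independent across indices. Run all hybrids from a common initial state using them. Hybrid $i$ takes the new actions of agents $j\le i$ and the old actions of the others. Denote its state by $s^i_t$.

Call agent $j$ *cut* at time $t$ if its two actions at $(t',s^{j-1}_{t'})$ differed for some $t'<t$. If $j$ is not cut, then $s^{j-1}_t=s^j_t$. The cut agents thus divide $\{0,\dots,n\}$ into intervals, called *blocks*, and all hybrids in a block $I$ occupy one state $s_I$.

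The *interior* agents of $I=\{l,\dots,r\}$ are $l+1,\dots,r$. Its *boundary* agents are those of $l$ and $r+1$ that lie in $\{1,\dots,n\}$. Let $x_I$ and $y_I$ be the sums of $\alpha^j(s_I)$ over interior and boundary agents, respectively. Then $x_I+y_I\le\alpha$. Only cut agents contribute to Eq. 3, so Lemma 1 gives
$$|\mathcal E|=\Big|\sum_t\gamma^t\,\mathbb E\sum_j\big[g^j(s_t^{j-1})-g^j(s^j_t)\big]\Big|\le2\epsilon\sum_t\gamma^t\,\mathbb E\sum_{I\text{ at time }t}y_I.\tag{9}$$

**A potential for blocks.** Put $\lambda=2^{1-\theta}=\min\{2,1/\beta\}$ and $Y=\lambda\alpha H(n+1)^\theta$. Give the full block $\{0,\dots,n\}$ the potential $\Psi=\beta Y$, and every other block the potential $\Psi(I)=\alpha H|I|^\theta$. We claim that, conditionally on the past, the blocks $I'$ into which $I$ splits in one step satisfy
$$y_I+\gamma\,\mathbb E\sum_{I'}\Psi(I')\le\Psi(I).\tag{10}$$

Let $k$ be the number of new cuts in $I$, so that $\mathbb Ek=x_I$. Concavity gives, for every integer $k\ge0$,
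$$\sum_{I'}|I'|^\theta\le(k+1)^{1-\theta}|I|^\theta\le\big(1+k(\lambda-1)\big)|I|^\theta.\tag{11}$$

Suppose $I$ is not full. Since $\lambda-1\le(1-\beta)/\beta=1/(\gamma\alpha H)$, the left side of Eq. 10 is at most
$$y_I+(\gamma\alpha H+x_I)|I|^\theta\le(\gamma\alpha H+\alpha)|I|^\theta=\Psi(I).$$

Suppose $I$ is full, so that $y_I=0$. We first check that $\sum_{I'}\Psi(I')\le(\beta+k(1-\beta))Y$. For $k=0$ this is an equality. For $k\ge1$, Eq. 11 bounds the sum by $\big(1+(k-1)(1-1/\lambda)\big)Y$, and $1/\lambda\ge\beta$. The left side of Eq. 10 is therefore at most $\gamma(\beta+\alpha(1-\beta))Y=\beta Y$, where we used $\gamma\alpha(1-\beta)=(1-\gamma)\beta$.

Now sum Eq. 10 over blocks, multiply by $\gamma^t$, and telescope over $t$. The right side of Eq. 9 is at most $2\epsilon\beta Y=B(\alpha)\big(\frac{n+1}2\big)^\theta$. □

### A.3 PROOF OF THEOREM 2

**The game.** Let $L=\lfloor\log_2(n+1)\rfloor-1$ if $\theta>0$, and $L=0$ otherwise. Label the complete binary tree of depth $L$ with $1,\dots,2^{L+1}-1$ as a binary search tree, so that smaller labels lie to the left. Any further agents are never active.

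Node $j$ is a state $x_j$, and the game starts at the root. Each leaf $j$ has a second state $y_j$. There is also an absorbing state $\bot$. Agent $j$ is active at $x_j$ and $y_j$, with the following transitions.

| State | wait | left | right |
|---|---|---|---|
| internal $x_j$ | stay | left child | right child |
| leaf $x_j$ | stay | $y_j$ | $\bot$ |
| $y_j$ | stay | stay | $\bot$, with reward $1$ |

All other rewards are zero. At each of its states, the agent waits with probability $1-\alpha$. Otherwise the old policy plays left and the new policy plays right. Thus TV($\alpha$) holds.

**Values.** To earn a reward from any $x_j$, some leaf agent must play left and later right. No hybrid does both. So every $x_j$ has value zero under every hybrid, which proves claim 2.

Before a leaf agent $j$ is updated, $y_j$ also has value zero. Hence, when an agent is updated, its only action with nonzero advantage at its own states is right at $y_j$, with advantage $1$. Therefore $g^j=\alpha\mathbf 1_{y_j}$ for leaves and $g^j=0$ for all other agents. Claim 3 follows. All values and action values lie in $[0,1]$, so $\epsilon=1$.

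**Errors.** Let $j$ be a leaf. Hybrid $j-1$ turns right at ancestors with labels below $j$ and left at ancestors with labels above $j$. It therefore reaches $x_j$, moves to $y_j$, and stays there.

These $L+1$ moves take independent geometric times, each with expected discount $\sum_{t\ge1}\gamma^t\alpha(1-\alpha)^{t-1}=\beta$. Thus $d^{j-1}(y_j)=\beta^{L+1}$. Summing over the $2^L$ leaves,
$$\mathcal E=2^L\alpha H\beta^{L+1}=\tfrac14B(\alpha)(2\beta)^L.$$
If $\theta=0$, claim 1 is immediate. If $\theta>0$, it follows from $(2\beta)^L=2^{L\theta}$ and $2^L\ge(n+1)/4$. Finally, among the states $y_j$, the old policy visits only $y_1$. So $\mathcal E^{\rm unc}=\alpha H\beta^{L+1}=2^{-L}\mathcal E$, which proves claim 4. □

### A.4 PROOF OF THEOREM 3

**Upper bound.** Applying Lemma 2 to consecutive hybrids gives
$$(1-\gamma)|\mathcal E|\le H\sum_{i=1}^n\langle d^{i-1},D^i\rangle\le\kappa\sum_s\max_{0\le i<n}d^i(s).\tag{12}$$

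Fix $\vartheta\in(\vartheta(\kappa),1]$, and put $p=1/\vartheta$ and $b=\kappa c(\vartheta)<1$. Run $\boldsymbol\pi$. Let $Z^i_t$ be the likelihood ratio of hybrid $i$ to $\boldsymbol\pi$ for the first $t$ joint actions, and let $\Phi_t=\|(Z^0_t,\dots,Z_t^{n-1})\|_p$. Then $\Phi_0=n^\vartheta$ and
$$\sum_s\max_{0\le i<n}\Pr\nolimits_{\hat{\boldsymbol\pi}^i}(s_t=s)\le\mathbb E\max_{0\le i<n}Z^i_t\le\mathbb E\Phi_t.$$

Given the history up to $s_t$, reveal the agents' actions one at a time. Agent $j$'s action multiplies the coordinates $i\ge j$ by its policy ratio $\rho$. It therefore multiplies the norm by $M(u,\rho)$, where $u$ is the fraction of the current sum of $p$-th powers carried by those coordinates.

Since $\mathbb E\rho=1$ and $\mathbb E\phi(\rho)=D^j(s_t)$, Eq. 6 gives $\mathbb EM(u,\rho)\le1+c(\vartheta)D^j(s_t)$. Multiplying over the agents,
$$\mathbb E\Phi_{t+1}\le e^{b(1-\gamma)}\,\mathbb E\Phi_t\le\gamma^{-b}\,\mathbb E\Phi_t.$$
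Using $\gamma^{1-b}\le1-(1-b)(1-\gamma)$, we obtain
$$\sum_s\max_{0\le i<n}d^i(s)\le\frac{(1-\gamma)n^\vartheta}{1-\gamma^{1-b}}\le\frac{n^\vartheta}{1-b}.\tag{13}$$

Convexity of $c$ and $c(1)=0$ give $b\le\frac{1-\vartheta}{1-\vartheta(\kappa)}$, so $1-b\ge\vartheta-\vartheta(\kappa)$. Choose $\vartheta=\min\{1,\vartheta(\kappa)+1/\ln n\}$, noting that $b=0$ if $\vartheta=1$. For $n\ge3$, Eq. 13 is then at most $e\,n^{\vartheta(\kappa)}\ln n$.

**Parameters for the lower bound.** Now fix $\vartheta\in(0,\vartheta(\kappa))$ and $p=1/\vartheta$. Since $\kappa c(\vartheta)>1$, there are $u\in(0,1)$, $x\ne1$ and $\lambda>0$ with
$$\lambda\phi(x)<\kappa,\qquad\lambda f(u,x)>1.$$
By continuity, there is $\eta>0$ such that $\lambda f(u',x)\ge1+\eta$ whenever $u'\in[0,1]$ and $|u'-u|\le\eta$.

Put $\zeta=\lambda(1-\gamma)$, $\mu=(\zeta,1-\zeta)$ and $\nu=(\zeta x,1-\zeta x)$. As $\gamma\to1$, we have $D_{\rm KL}(\mu\|\nu)=\zeta\phi(x)+O(\zeta^2)$. Fix any $\gamma$ close enough to $1$ that $\mu$ and $\nu$ have full support, $D_{\rm KL}(\mu\|\nu)\le(1-\gamma)\kappa$, and $\gamma(1+\eta)\ge1$. For $u'$ as above, $f\ge0$ then implies
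$$\gamma\sum_a\mu(a)\,M\Big(u',\frac{\nu(a)}{\mu(a)}\Big)\ge\gamma\big(1+\zeta f(u',x)\big)\ge1.\tag{14}$$
Choose $\tau\in(0,1)$ with $-\frac12\ln(1-\tau^2)=(1-\gamma)\kappa$. None of these parameters depends on $n$.

**The search.** Choose a depth $L$ with $n\gamma^L\le\frac12$. We grow a probed tree from its root. At a node $h$, let $P(h)=(P_0(h),\dots,P_{n-1}(h))$ and $q_i=P_i(h)^p/\|P(h)\|_p^p$. Apply the first rule that fits:

1. If $|h|=L$, make $h$ absorbing.
2. If some $q_i\ge\eta$, make $h$ a leaf probed by agent $i+1$.
3. Otherwise choose $j\in\{1,\dots,n\}$ such that $u'=\sum_{i\ge j}q_i$ is within $\eta$ of $u$. Make $h$ internal, with active agent $j$, old policy $\mu$ and new policy $\nu$.

The choice in rule 3 is possible because the tail sums decrease from above $1-\eta$ to $0$ in steps smaller than $\eta$. The resulting sweep satisfies KL($\kappa$).

Give node $h$ the weight $\gamma^{|h|}\|P(h)\|_p$. The child reached by action $a$ has $\gamma\mu(a)M(u',\nu(a)/\mu(a))$ times the weight of its parent. By Eq. 14, the two children together weigh at least as much as their parent. The root has weight $n^\vartheta$, so the leaves weigh at least $n^\vartheta$ in total.

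The absorbing leaves weigh at most $\gamma^L\sum_{|h|=L}\|P(h)\|_1\le n\gamma^L\le\frac12$. The probed leaves therefore weigh at least $n^\vartheta/2$. At each of them, $P_{j(h)-1}(h)\ge\eta^\vartheta\|P(h)\|_p$. Lemma 4 now gives
$$\mathcal E\ge\tfrac18\gamma\tau^2\eta^\vartheta n^\vartheta.$$
Letting $\vartheta\uparrow\vartheta(\kappa)$ and combining with the upper bound proves Eq. 8. □

### A.5 PROOF OF THEOREM 4

Condition on the seed, so that only the order $\sigma$ is random. The main step is to bound
$$X=\mathbb E\sum_{k=0}^{n-1}\langle d^k,w^{\sigma(k+1)}\rangle.$$

**One update.** Condition on the first $k$ agents, and let $U$ be the set of the remaining $n-k$. In this step, expectations refer to trajectories of the current hybrid. Put
$$F_t=\sum_{j\in U}w^j(s_t)\in[0,1],\qquad m_t=\mathbb EF_t.$$
For $j\in U$, let $\bar\pi^j$ be the policy that $j$ would adopt if drawn next. Let $m^{(j)}_t$ be the value that $m_t$ would take after this update, with $j$ removed from $U$. We show that
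$$\sum_{j\in U}\big(m_t^{(j)}-m_t\big)\le a\Big(-m_t+b\sum_{t'<t}m_{t'}\Big),\tag{15}$$
with $(a,b)=(1,\alpha)$ in case (a) and $(a,b)=(0.3,\,10(1-\gamma)\kappa)$ in case (b).

In case (a), couple the trajectories before and after $j$'s update until they first disagree. The two laws of $s_t$ are then within TV distance $\alpha\sum_{t'<t}\mathbb Ew^j(s_{t'})$. Since $F_t-w^j(s_t)\in[0,1]$,
$$m^{(j)}_t\le m_t-\mathbb Ew^j(s_t)+\alpha\sum_{t'<t}\mathbb Ew^j(s_{t'}).$$
Summing over $j$ gives Eq. 15.

In case (b), put
$$Z_j=\prod_{t'<t}\frac{\bar\pi^j(a^j_{t'}|s_{t'})}{\pi^j(a^j_{t'}|s_{t'})},\qquad Z=\prod_{j\in U}Z_j.$$
Each of these is the likelihood ratio of a product policy to the current hybrid, and so has mean one. Hence
$$K:=\mathbb E\phi(Z)=\sum_{j\in U}\mathbb E\phi(Z_j)\le(1-\gamma)\kappa\sum_{t'<t}m_{t'}.$$
We have $m_t^{(j)}=\mathbb E[Z_j(F_t-w^j(s_t))]$ and $\sum_j(Z_j-1)=\ln Z+\sum_j\phi(Z_j)$. The left side of Eq. 15 therefore equals
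$$\mathbb E[F_t\ln Z]+\sum_j\mathbb E[F_t\,\phi(Z_j)]-\sum_j\mathbb E[w^j(s_t)Z_j].$$
The inequalities $\phi(z/2)\ge0$ and $\phi(2z)\ge0$ rearrange to $\ln z\le2\ln2-1+\phi(z)$ and $z\ge\ln2-\phi(z)$. Since $F_t$ and $w^j$ take values in $[0,1]$, the last display is at most
$$\big[(2\ln2-1)m_t+K\big]+K-\big[m_t\ln2-K\big]=-(1-\ln2)m_t+3K.$$
As $1-\ln2>0.3$, Eq. 15 follows.

**Decay along the sweep.** Let $\bar m_t(k)$ be the mean of $m_t$ over the first $k$ draws. The next agent is uniform on $U$, so Eq. 15 gives
$$\bar m_t(k+1)\le\Big(1-\frac a{n-k}\Big)\bar m_t(k)+\frac{ab}{n-k}\sum_{t'<t}\bar m_{t'}(k).$$
All coefficients on the right are nonnegative. Put $\Lambda_t=(1+2b)^t$ and $\Pi_k=\prod_{l=0}^{k-1}\big(1-\frac a{2(n-l)}\big)$. Since $b\sum_{t'<t}\Lambda_{t'}\le\Lambda_t/2$, induction on $k$ gives $\bar m_t(k)\le\Lambda_t\Pi_k$.

We also have $\bar m_t(k)\le1$ and $\Pi_k/(n-k)=\frac2a(\Pi_k-\Pi_{k+1})$. Therefore
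$$\sum_{k=0}^{n-1}\frac{\bar m_t(k)}{n-k}\le\frac2a\sum_{k=0}^{n-1}(\Pi_k-\Pi_{k+1})\min\Big\{\Lambda_t,\frac1{\Pi_k}\Big\}\le\frac2a\int_0^1\min\Big\{\Lambda_t,\frac1z\Big\}\,dz=\frac2a(1+\ln\Lambda_t).$$
Averaging the left side over $t$ with weights $(1-\gamma)\gamma^t$ gives exactly $X$. Since $\ln\Lambda_t\le2bt$,
$$X\le\frac{2+4b\gamma H}a.\tag{16}$$

**Part (a).** If $\gamma\alpha H\le1$, then $\theta=0$, and Theorem 1 gives $|\mathcal E|\le4\gamma\epsilon\alpha^2H^2$ for every realized order. If $\gamma\alpha H>1$, Lemma 1 and Eq. 16 give
$$\mathbb E|\mathcal E|\le\mathbb E|\mathcal J(\bar{\boldsymbol\pi})-\mathcal J(\boldsymbol\pi)|+\mathbb E|\mathcal G-\mathcal J(\boldsymbol\pi)|\le2\epsilon\alpha H(1+X)\le2\epsilon\alpha H(3+4\gamma\alpha H)\le14\gamma\epsilon\alpha^2H^2.$$

**Part (b).** The first inequality of Eq. 12 gives $(1-\gamma)\mathbb E|\mathcal E|\le\kappa X$. By Eq. 16, $X\le(2+40\kappa)/0.3\le7+134\kappa$. □

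### A.6 PROOFS OF PROPOSITIONS 1 AND 2

*Proposition 1.* Take the labeled complete tree of depth $L$ from Appendix A.3, now as a probed tree. Agent $j$ is active at node $j$ and probes it if it is a leaf. At internal nodes, the probability of choosing the right child rises from $\frac12$ to $\frac{1+\tau}2$. All policy ratios lie in $[1-\tau,1+\tau]$.

On the path to leaf $j$, hybrid $j-1$ makes each right turn with probability $\frac{1+\tau}2$ and each left turn with probability $\frac12$. Summing over leaves gives $\sum_hP_{j(h)-1}(h)=(1+\tau/2)^L$, whereas $\sum_hP_0(h)=1$. Lemma 4 gives both formulas. □

*Proposition 2.* By Lemma 1, the modified surrogate differs from $\mathcal J(\boldsymbol\pi)$ by at most $H\sum_i\langle d^0,|g^i|\rangle\le2\epsilon\alpha H$. The return $\mathcal J(\bar{\boldsymbol\pi})$ also differs from $\mathcal J(\boldsymbol\pi)$ by at most $2\epsilon\alpha H$. The error is thus at most $4\epsilon\alpha H=B(\alpha)/\beta$, and $\theta>0$ means $\beta>\frac12$. □
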